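\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sv}{\mathsf v}
\newcommand{\su}{\mathsf u}
\newcommand{\sg}{\mathsf c}
\newcommand{\sm}{\mathsf m}
\newcommand{\se}{\mathsf e}
\newcommand{\takeaway}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{\textbf{Take Away:} #1}}\end{center}}

\title{Multi-agent imitation learning with coarse models:\\ Optimal rates beyond linear Markov games}
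\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive multi-agent imitation learning (MAIL) is known to be sample efficient in Markov games that are exactly linear in $d$ given features. We show that neither exactness nor finite dimension is needed. It is enough that a known function class can represent one-step transition probabilities at a fixed resolution, which does not depend on the target accuracy $\eps$. An $\eps$-Nash equilibrium can then be learned from $\tO(\eps^{-2})$ expert queries, with polynomial dependence on the horizon, the number of actions and the complexity of the class at that resolution. This covers neural networks and all bounded kernels, and approximation errors below the resolution leave no error floor. In the same environments, reinforcement learning can require $\eps^{-4}$ episodes or a number that grows with the state space. For features with approximation error $\zeta$ and $A$ actions, we also give a polynomial-time exploration algorithm and a lower bound. Together they place the breakdown of the $\eps^{-2}$ rate at $\zeta\approx1/A$, up to factors polynomial in the dimension, the horizon and logarithms.
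\end{abstract}

\section{Introduction}

The goal of multi-agent imitation learning (MAIL) is to turn demonstrations of an equilibrium into policies that no player can exploit. This is harder than matching the experts' value, because a deviating player can steer the game to states that the demonstrations never visit (Tang et al., 2024). Non-interactive learners therefore pay for a concentrability coefficient that may be infinite. Interactive learners avoid it by exploring first and cloning afterwards (Freihaut et al., 2025a,b). Viano et al.\ (2026) carried this scheme to function approximation. In two-player games that are linear in $d$ known features, with norm bound $B$ and horizon $H$, they need $\tO(H^6d^4B^4/\eps^2)$ episodes. They also proposed a deep variant that explores with the last layer of a network, for which no guarantee is known.

Two obstacles separate the linear theory from such methods. First, rich classes are slow to learn. Regression in an infinite-dimensional ball needs $\eps^{-4}$ samples for accuracy $\eps$, and reinforcement learning (RL) inherits this cost. Second, features are never exact. If they describe the dynamics up to an error $\zeta$, analyses based on reward-free RL stop improving at a gap proportional to $\zeta$. This floor looks unavoidable, since a deviation may exploit an event of probability $\eps\ll\zeta$ about which the features say nothing. Uniformly random exploration avoids both obstacles, but with $A$ actions it costs $A^H/\eps^2$ episodes.

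We show that both obstacles can be removed at polynomial cost. Our contributions, for $N$-player general-sum games, are the following.
\textbf{(1)} We prove that MAIL has rate $\tO(\eps^{-2})$ whenever the dynamics can be represented at a resolution $\gamma_\star$ that is independent of $\eps$ (Theorem~\ref{thm:main}). Nothing is assumed at finer scales, and no eluder dimension or information gain appears. In linear games this removes $d$ from the bound.
\textbf{(2)} For approximately linear games we give a polynomial-time exploration algorithm with the same rate and no error floor (Theorem~\ref{thm:eff}).
\textbf{(3)} We prove that the approximation error it tolerates has the optimal dependence on $A$ (Theorem~\ref{thm:lower}).
Related work is discussed in Appendix~\ref{app:related}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Finite horizon Markov games.} There are $N$ players, each with at most $A\ge2$ actions, and the horizon is $H\ge2$. The state space $\X$ is finite, and its size enters no sample bound. The initial law $\nu_1$ and the transitions are unknown. Rewards lie in $[-1,1]$, are never observed, and are otherwise arbitrary.

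\paragraph{Nash equilibria.} Let $J_n(\pi)$ be the expected return of player $n$ under the profile $\pi$. The Nash gap is
\[
\NG(\pi)=\max_n\max_{\pi'}\ J_n(\pi',\pi^{-n})-J_n(\pi),
\]
and $\pi$ is an $\eps$-Nash equilibrium if $\NG(\pi)\le\eps$. The expert $\pi_E$ is a profile of Markov policies with $\NG(\pi_E)=0$.

\paragraph{Induced MDPs and occupancy measures.} Fixing all players but $n$ to the expert gives an MDP $\mathcal M_n$. Within one such MDP we write $z=(x,a)$ for a state-action pair, $P_h$ for the transition kernel, and $P_hW(z)=\sum_{x'}P_h(x'\mid z)W(x')$. Policies may be randomized and history dependent. The laws of $X_h$ and $Z_h$ under $\pi$ are $\nu_h^\pi$ and $\mu_h^\pi$, and $\nu(W)$ denotes an expectation.

A policy is \emph{smoothed} if at every step, independently with probability $1/(2H)$, it plays a uniform action. For a smoothed $q$ and $U\ge0$,
\begin{equation}\label{eq:smooth}
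\nu_h^q\big(\max\nolimits_aP_hU(\cdot,a)\big)\le2AH\,\nu_{h+1}^q(U).
\end{equation}
The notation $\tO$ hides polylogarithmic factors in the numerical parameters, including $1/\eps$ and $1/\delta$.

\subsection{Coarse models}

\begin{definition}[Coarse model]\label{def:model}
Let $D\ge1$. An MDP has a \emph{$(\gamma,D)$-model} if for each $\eta\in(0,1/2]$ the learner knows a distribution $\mathfrak p_\eta$ over $[0,1]$-valued functions of $z$ with the following property. For every $h<H$, every $W:\X\to[0,1]$ and every distribution $\rho$ on state-action pairs,
\[
\mathfrak p_\eta\big\{g:\ \rho(|g-P_hW|>\gamma)\le\eta\big\}\ge\eta^D .
\]
\end{definition}

\begin{example}[Finite approximations]\label{ex:finite}
If every $P_hW$ is uniformly within $\gamma$ of a member of a known finite class $\mathcal G$, the uniform distribution on $\mathcal G$ gives $D=\max\{1,\log_2|\mathcal G|\}$. For instance, suppose that a network with $k$ parameters in $[-1,1]$, which is $L$-Lipschitz in them for the sup norm, can approximate every $P_hW$ within $\gamma/2$. Then $D=O(k\log(2+L/\gamma))$. If $\X\subset[0,1]^k$ and the transitions are $1$-Lipschitz from the sup norm to total variation, then $D=O(A\lceil1/\gamma\rceil^{k}\log(2/\gamma))$.
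\end{example}

\begin{example}[Approximately linear games]\label{ex:linear}
Let $\phi$ be a known map into a Hilbert space, with $\|\phi(z)\|\le1$, and let $B\ge1$. A game is \emph{$\zeta$-linear} if, in each induced MDP, for all $h<H$ and $W:\X\to[0,1]$ there is $w$ with
\[
\|w\|\le B,\qquad\max_z|P_hW(z)-\langle\phi(z),w\rangle|\le\zeta .
\]
The case $\zeta=0$ in dimension $d$ is the property of the transitions used by Viano et al.\ (2026). In any dimension, there is a $(\gamma,1+12B^2/\gamma^2)$-model for every $\gamma\ge2\zeta$ (Appendix~\ref{app:prelim}).
\end{example}

\subsection{Imitation learning in Markov games}

We use the interactive protocol. The learner runs episodes from $\nu_1$ and may sample the experts' actions at the states it visits. Our algorithms query the expert profile at most $H$ times per episode.

Each $\pi^n_{E,h}$ belongs to a known finite class $\Pi$, with $|\Pi|\ge2$, which need not be related to the coarse model. Behavioral cloning (BC) fits it by maximum likelihood. From $m$ labeled states drawn independently from a law $\rho_h$, with probability $1-\delta$ and for all $n,h$,
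\begin{equation}\label{eq:mle}
\rho_h\big(\TV^2(\widehat\pi^n_h,\pi^n_{E,h})\big)\le\xi=O\big(\log(NH|\Pi|/\delta)/m\big),
\end{equation}
where $\TV$ is half the $\ell_1$ distance (see Agarwal et al., 2020b). We use $\Pi$ only through \eqref{eq:mle}, so any supervised learner with such a guarantee can be substituted.

\begin{definition}[Cover]
Let $r\ge1$ and $p\in(0,1)$. A policy $q$ is an \emph{$(r,p,\Delta)$-cover} of an MDP if $\nu_h^\pi(S)\le r\,(\nu_h^q(S)+\Delta)^p$ for all policies $\pi$, steps $h$ and sets $S\subset\X$.
\end{definition}

Both of our algorithms build a cover $q^n$ of each $\mathcal M_n$. The \emph{imitation phase} then runs $m$ episodes. In each one it draws $n$ uniformly, plays $q^n$ against $\pi_E^{-n}$, and labels every visited state with fresh actions of all experts. It returns the BC profile $\widehat\pi$.

\begin{lemma}\label{lem:imitate}
Suppose that each $q^n$ is an $(r,p,\Delta)$-cover, that \eqref{eq:mle} holds, and that $\sigma^2:=N^3\xi+\Delta\le1$. Then
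\[
\NG(\widehat\pi)\le4H^2r\,\sigma^{\min\{1,2p\}}\log(e/\sigma).
\]
If the policies in $\Pi$ are deterministic, then $\NG(\widehat\pi)\le4H^2r\sigma^{2p}$.
\end{lemma}

\section{Main result for general function approximation}\label{sec:main}

\begin{theorem}[Main result: general case]\label{thm:main}
Suppose that every induced MDP has a $(\frac1{16A},D_0)$-model and a $(\gamma_\star,D)$-model, where
\[
C=\lceil128A^2D_0\log(16A)\rceil,\qquad\gamma_\star=\frac{2^{-27}}{AH^5C}.
\]
For all $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:general} followed by the imitation phase returns an $\eps$-Nash equilibrium with probability at least $1-\delta$. The number of episodes is
\[
\tO\left(\frac{NH^{10}CD^2+N^3H^7C\log|\Pi|}{\eps^2}\right).
\]
\end{theorem}

The first model serves only to fix the resolution $\gamma_\star$ of the second. Substituting Example~\ref{ex:linear} gives the following.

\begin{corollary}\label{cor:kernel}
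There is $\zeta_0=1/\poly(A,B,H)$ such that, in every $\zeta_0$-linear game of any dimension and for every $\eps$, an $\eps$-Nash equilibrium can be learned from $\tO(\poly(N,A,B,H)\log|\Pi|/\eps^2)$ episodes.
\end{corollary}

\takeaway{The expert has to be learned accurately, but the game only has to be represented at a fixed resolution. Neither the complexity of the dynamics at finer scales nor their approximation error below that resolution affects the rate.}

\paragraph{Rate optimality.} The rate $\eps^{-2}$ is necessary already in tabular games (Freihaut et al., 2025b). We make no optimality claim for the powers of the other parameters, which are large. Unlike the bound of Viano et al.\ (2026), ours is polynomial in $A$. Theorem~\ref{thm:lower} shows that $A$ cannot be ignored once the features are inexact.

\paragraph{Could reward-free RL give this result?} It could not, because RL is harder in these environments. Let the first state be uniform on $M$ states. At each of them, two actions reach a rewarding state with probabilities $\frac12\pm\zeta$, in an unknown order. A $\zeta/4$-optimal policy must solve most of these $M$ independent bandit problems, which takes $\Omega(M/\zeta^2)$ episodes. Yet the MDP is $\zeta$-linear in one constant feature, and $M$ is arbitrary. For $M=\zeta^{-2}$ it is exactly linear in $\phi(x,\pm)=(1,\pm e_x)/\sqrt2$ with $B=2$, so RL needs $\Omega(\eps^{-4})$ episodes even with no approximation error.

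\subsection{The algorithm}

\paragraph{Truncated backups.} The algorithm has to plan toward events whose probability is far below $\gamma_\star$. It therefore cuts a value function $V:\X\to[0,1]$ into dyadic slices and rescales each one:
\[
V^{[l]}=\min\{1,(2^lV-1)_+\},\qquad V=\sum_{l=1}^\ell2^{-l}V^{[l]}+\min\{V,2^{-\ell}\}.
\]

\begin{lemma}\label{lem:trunc}
Suppose that $|g_l(z)-P_hV^{[l]}(z)|\le\gamma$ for all $l\le\ell$, and let $Q=\sum_{l\le\ell}2^{-l}(g_l-\gamma)_+$. Then, at $z$,
\[
0\le P_hV-Q\le\sum_{l\le\ell}2^{-l}\min\{2\gamma,P_h\one_{\{V>2^{-l}\}}\}+2^{-\ell}\le\sqrt{32\gamma\,P_h(V^2)}+2^{-\ell}.
\]
\end{lemma}

Such a backup misses only unlikely jumps to states of much higher value. The algorithm does not try to predict these jumps. It replans at random times, so that it takes advantage of a jump after it has happened.

\paragraph{The candidate class.} For a budget of $K\ge2$ episodes, let $\ell=\lceil\log_2K\rceil$ and $\eta=1/(3\ell CK)$. Draw a set $\mathcal G$ of $\lceil\eta^{-D}\log(20H\eta^{-D})\rceil$ independent functions from the distribution $\mathfrak p_\eta$ of the second model, and put
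\[
\Q=\{0\}\cup\Big\{\sum_{l\le\ell}2^{-l}(g_l-3\gamma_\star)_+:\ g_1,\dots,g_\ell\in\mathcal G\Big\}.
\]
A \emph{chain} is a tuple $f=(Q^f_1,\dots,Q^f_H)\in\Q^H$. Let $V_j^f=\max_aQ_j^f(\cdot,a)$ and $V^f_{H+1}=0$. Its Bellman errors for the zero reward are $e_j^f=Q_j^f-P_jV_{j+1}^f$. Set
\[
\iota=\log(200K^2H|\Q|),\qquad\beta=8H^2\iota,\qquad\Gamma=2^{10}H^3C,\qquad\alpha=\frac1{2\beta\Gamma}.
\]

For each $j<H$ and each $V\in\{\max_aQ(\cdot,a):Q\in\Q\}$, a Fixed Share forecaster over $\Q$ (Lemma~\ref{lem:share}) predicts $V(X_{j+1})$ from $Z_j$. Let $\widehat Q^f_{k,j}$ be its prediction function for $V=V_{j+1}^f$ before episode $k$, and let $\widehat Q^f_{k,H}=0$.

\begin{algo}[Exploration with random replanning]\label{alg:general}
Let $\omega_1$ be uniform on $\Q^H$. For $k=1,\dots,K$:
\begin{enumerate}
\item Run one episode of the following smoothed policy $q_k$. At step $j=1$, and independently with probability $1/(2H)$ at each later step $j$, draw a chain with probability proportional to $\omega_k(f)V_j^f(X_j)^2$ (arbitrarily if all these weights vanish). Act greedily for the latest chain.
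\item For every $f$, compute $\sv_k(f)=\sum_jV_j^f(X_j)^2$ and $\su_k(f)=\sum_j(Q_j^f-\widehat Q^f_{k,j})^2(Z_j)$.
\item Set $\omega_{k+1}(f)\propto\omega_k(f)\exp\big(\alpha(\sv_k(f)-\Gamma\su_k(f))\big)$ and update the forecasters.
\end{enumerate}
Return the uniform mixture $q$ of $q_1,\dots,q_K$.
\end{algo}

One run succeeds with probability at least $3/4$. In each induced MDP we mix the outputs of $\lceil\log_2(2N/\delta)\rceil$ independent runs. We do the same for Algorithm~\ref{alg:eff} below.

\subsection{Analysis sketch}

Write $\|\cdot\|$ for the $L^2$ norm under $q$ at the relevant step, and put $\Delta=48H^3\iota^2/K$. Replanning ensures that a chain with large values at visited states has its Bellman errors exposed. The weight update makes this true for all chains at once.

\begin{lemma}\label{lem:stable}
With probability at least $3/4$, the conclusion of Lemma~\ref{lem:class} holds and every chain satisfies
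\[
\sum_j\|V_j^f\|^2\le16\Gamma\Big(\sum_j\|e_j^f\|^2+\Delta\Big).
\]
\end{lemma}

The factor $\Gamma$ does not involve $D$, so refining the model does not increase it. By Lemma~\ref{lem:trunc}, truncated backups have squared errors of order $\gamma_\star\|V\|^2$, and these can be absorbed into the left side. Under a deviating policy, the same errors are bounded by a small multiple of the cover constant itself. A second absorption then gives the cover.

\begin{lemma}\label{lem:cover}
On the event of Lemma~\ref{lem:stable}, $\nu_h^\pi(W)\le19\sqrt{\Gamma(\|W\|^2+\Delta)}$ for all $\pi$, $h$ and $W:\X\to[0,1]$. In particular, $q$ is a $(19\sqrt\Gamma,\frac12,\Delta)$-cover.
\end{lemma}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:cover} and~\ref{lem:imitate}. The proofs are in Appendix~\ref{app:main}.

\section{Efficient MAIL in approximately linear games}\label{sec:eff}

Algorithm~\ref{alg:general} enumerates an exponentially large class. In finite dimension, the same ideas can be implemented efficiently.

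\begin{theorem}[Main result: efficient case]\label{thm:eff}
Fix $\kappa>0$. There is $L=\poly(d,H,\log(AB/\zeta))$ such that the following holds for $\zeta$-linear games with features in $\mathbb R^d$ and
\begin{equation}\label{eq:threshold}
0<\zeta\le L^{-1}(AL)^{-1/\kappa}.
\end{equation}
For all $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:eff} followed by the imitation phase returns an $\eps$-Nash equilibrium with probability at least $1-\delta$ after
\[
\tO\big(\poly(N,d,H,1/\zeta)\,\log|\Pi|\;\eps^{-\max\{2,1+\kappa\}}\big)
\]
episodes. If the policies in $\Pi$ are deterministic, the exponent is $1+\kappa$. Apart from $NH$ calls to BC, the running time is polynomial in $A$ and this bound. The polynomials and constants may depend on $\kappa$.
\end{theorem}

Since $\zeta$ is only an upper bound on the error, it can be raised until \eqref{eq:threshold} is tight. Then $1/\zeta=\poly(d,A,H,\log B)$.

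\begin{theorem}[Lower bound]\label{thm:lower}
Let $A\ge2$, $\zeta\in(0,1/2]$ and $k\ge1$. Put $H=k+1$ and $\eps=\zeta^k/5$. There is a family of $\zeta$-linear two-player zero-sum games with $d=B=1$, deterministic experts and $\log|\Pi|=O(H\log A)$, on which any interactive learner needs at least
\[
\tfrac14\,(5\eps)^{-1-\log A/\log(1/\zeta)}
\]
episodes to return an $\eps$-Nash equilibrium with probability $3/4$.
\end{theorem}

Here $H$ is logarithmic in $1/\eps$. So for $\zeta>A^{-1/\kappa}$, no bound of the form $\poly(d,A,H,1/\zeta,\log|\Pi|)\,\eps^{-1-\kappa}$ is possible.

\takeaway{Small errors in the features change the exponent of $1/\eps$ and leave no floor. Up to powers of $L$, the rate $\eps^{-2}$ is attainable exactly when $\zeta\lesssim1/A$.}

\subsection{The algorithm}

The algorithm takes an integer $\ell\ge1$ and aims at $\Delta=2^{-\ell}$. In this section and Appendix~\ref{app:eff}, $c_0$ is a large absolute constant and
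\[
\iota=\lceil c_0\log(dH\ell B/\zeta)\rceil,\qquad\bar d=d\iota,\qquad\tau=\frac{\zeta^2}{d^3\ell\iota^3},\qquad\gamma=18\zeta\sqrt{\bar d}.
\]
The coordinates of $\phi$ are first rounded toward zero to multiples of $\zeta/(B\sqrt d)$. Weight vectors are rounded toward zero to multiples of $\zeta/\sqrt d$.

\paragraph{The lists.} A list of pairs $z_1,z_2,\dots$ has Gram matrix $\Lambda=(\zeta/B)^2I+\sum_s\phi(z_s)\phi(z_s)^\top$. A pair $z$ is \emph{$t$-novel} for the list if $\phi(z)^\top\Lambda^{-1}\phi(z)>t$. For each step $h<H$ the algorithm keeps two kinds of lists.
\begin{itemize}
\item One \emph{regression list}, which also stores next states. A pair is \emph{unknown} if it is $\tau$-novel for this list.
\item For each scale $i\le\ell$, a group of $\bar d$ \emph{scale lists}. A pair is \emph{$i$-rare} if it is $1$-novel for at least one of them.
\end{itemize}

\paragraph{Planning at scale $i$.} Set $V_H=0$. For $h=H-1,\dots,1$, let $\widehat w_l$ be the rounding of $\Lambda^{-1}\sum_s\phi(z_s)V_{h+1}^{[l]}(x'_s)$, computed on the regression list of step $h$. Put $Q_h(z)=1$ if $z$ is unknown or $i$-rare. Otherwise put
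\[
Q_h(z)=\min\Big\{1,\sum_{l\le\ell}2^{-l}(\phi(z)^\top\widehat w_l-\gamma)_+\Big\}.
\]
Let $V_h=\max_aQ_h(\cdot,a)$, and let $\pi_i$ be the smoothed greedy policy.

\begin{algo}[Exploration with an archive]\label{alg:eff}
Start with empty lists and a multiset $\Psi$ containing the uniform policy.
\begin{enumerate}
\item Let $q$ be the uniform mixture of $\Psi$. For each $i\le\ell$, plan at scale $i$. Let $q_i$ draw $j$ uniformly from $[H]$, follow $q$ before step $j$, and follow $\pi_i$ from step $j$ on.
\item Run each $q_i$ for $2^\ell$ episodes. As soon as an unknown pair is played, add that transition to its regression list and go to line 1.
\item Run each $q_i$ for $2^i$ episodes. As soon as some $q_i$ plays an $i$-rare pair, add it to one list of that step and scale for which it is $1$-novel, add $q_1,\dots,q_\ell$ to $\Psi$, and go to line 1.
\item Return the equal mixture of $q$ and the uniform policy.
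\end{enumerate}
\end{algo}

\subsection{Analysis sketch}

The lists stay short, so there are polynomially many passes. At termination, a pair that leads with noticeable probability into a poorly visited set is rare at the corresponding scale. The planner for that scale has small value along $q$, since otherwise a test would have found a rare or unknown pair. A deviation can do better only through jumps. Each jump costs it a factor of about $\gamma$ in probability, and gains it a factor of at most about $AL$ relative to $q$. Comparing these two factors gives the exponent.

\begin{lemma}\label{lem:archive}
Let $L=3456H^4\ell^2\iota\bar d^{5/2}$, assume \eqref{eq:threshold}, and put $p=1/(1+\kappa)$. Algorithm~\ref{alg:eff} stops after $\poly(d,H,\ell,\iota)\,\zeta^{-2}2^\ell$ episodes. With probability at least $3/4$, its final $q$ is a $(2L^p,p,2^{-\ell})$-cover.
\end{lemma}

\section{Conclusion}

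An equilibrium can be imitated to any accuracy, at the optimal rate in $\eps$, from a representation of the game that is too crude for reinforcement learning. Three questions remain open. We do not know whether the dimension-free rate of Corollary~\ref{cor:kernel} can be reached in polynomial time. The resolutions we require are much finer than our lower bound suggests, and their correct dependence on $H$ and $d$ is unknown. Finally, our results cover games whose dynamics a network can approximate, but they do not analyze gradient-based methods such as the deep algorithm of Viano et al.\ (2026).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari (2011). Improved algorithms for linear stochastic bandits. NeurIPS.

A. Agarwal, M. Henaff, S. Kakade, W. Sun (2020a). PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS.

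A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun (2020b). FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS.

A. Agarwal, T. Zhang (2022). Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. COLT.

P. Amortila, D. Foster, A. Krishnamurthy (2024). Scalable online exploration via coverability. ICML.

A. Beimel, K. Nissim, U. Stemmer (2013). Characterizing the sample complexity of private learners. ITCS.

A. Bergerault, V. Cevher, N. Mehr (2026). Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020.

R. Brafman, M. Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR.

J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, A. Agarwal (2022). On the statistical efficiency of reward-free exploration in non-linear RL. arXiv:2206.10770.

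S. Du, S. Kakade, R. Wang, L. Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.

A. Ecoffet, J. Huizinga, J. Lehman, K. Stanley, J. Clune (2021). First return, then explore. Nature.

T. Freihaut, L. Viano, V. Cevher, M. Geist, G. Ramponi (2025a). Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610.

T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi (2025b). Rate optimal learning of equilibria from data. arXiv:2510.09325.

N. Golowich, A. Moitra, D. Rohatgi (2023). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.

N. Haghtalab, T. Roughgarden, A. Shetty (2021). Smoothed analysis with adaptive adversaries. FOCS.

M. Herbster, M. Warmuth (1998). Tracking the best expert. Machine Learning.

C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.

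A. Kayal, S. Vakili, L. Toni, A. Bernacchia (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. arXiv:2502.07715.

D. Kong, R. Salakhutdinov, R. Wang, L. Yang (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv preprint.

J. Langford, J. Shawe-Taylor (2002). PAC-Bayes and margins. NeurIPS.

T. Lattimore, C. Szepesv\'ari, G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.

S. Qiu, J. Ye, Z. Wang, Z. Yang (2021). On reward-free RL with kernel and neural function approximations: Single-agent MDP and Markov game. arXiv:2110.09771.

J. Tang, G. Swamy, F. Fang, Z. S. Wu (2024). Multi-agent imitation learning: Value is easy, regret is hard. NeurIPS.

L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi (2026). Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810.

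R. Wang, R. Salakhutdinov, L. Yang (2020). Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS.

T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade (2023). The role of coverage in online reinforcement learning. ICLR.

T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.
\par}

\appendix
\section*{Contents of Appendix}
Appendix~\ref{app:related} reviews related work. Appendices~\ref{app:prelim}, \ref{app:main} and~\ref{app:eff} prove the results of Sections~\ref{sec:prelim}, \ref{sec:main} and~\ref{sec:eff}. Appendix~\ref{app:tech} collects three standard tools.

\section{Related Works}\label{app:related}

\paragraph{Theoretical multi-agent imitation learning.} Hardness results for the Nash gap are due to Tang et al.\ (2024), Freihaut et al.\ (2025a,b) and Bergerault et al.\ (2026). The scheme of exploring the induced MDPs and then cloning comes from Freihaut et al.\ (2025b), and Lemma~\ref{lem:imitate} is a variant of their decomposition. The closest work is Viano et al.\ (2026). They assume exactly linear games and experts that are limits of softmax linear policies. They also treat the non-interactive and discounted settings, which we do not.

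\paragraph{Exploration with function approximation.} Wang et al.\ (2020) assume that a class contains the backups of all bounded functions and has small eluder dimension. Reward-free bounds for kernels depend on the information gain (Qiu et al., 2021; Kayal et al., 2025). Chen et al.\ (2022) explore with the Bellman errors of the zero reward, as we do. Xie et al.\ (2023) introduced coverability, and Amortila et al.\ (2024) used it to construct covers. Norm constraints replace the dimension in $\ell_1$-bounded linear MDPs (Xie et al., 2023; Golowich et al., 2023). Under misspecification, RL guarantees carry an additive error proportional to $\zeta$ (Jin et al., 2020; Lattimore et al., 2020), and large errors cause exponential lower bounds (Du et al., 2020). To our knowledge, no earlier method constructs, with polynomial dependence on $H$, a cover whose accuracy is arbitrarily finer than that of its function class.

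\paragraph{Borrowed techniques.} Definition~\ref{def:model} adapts the probabilistic representations of Beimel et al.\ (2013), and its Gaussian instance is the margin argument of Langford and Shawe-Taylor (2002). Optimistic exponential weights and decoupling follow Zhang (2022). The use of a fast regression learner under a slow outer learner follows Agarwal and Zhang (2022). Lemma~\ref{lem:cov} uses the coupling of Haghtalab et al.\ (2021). Algorithm~\ref{alg:eff} combines known sets (Brafman and Tennenholtz, 2002), subsampled regression data (Kong et al., 2021) and roll-ins from an archive (Agarwal et al., 2020a; Ecoffet et al., 2021). Our contribution is to combine truncated backups with random replanning so that the model error can be absorbed.

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{The model of Example~\ref{ex:linear}}
Let $G$ be a standard Gaussian vector in the span of the features, and let $s^2=\gamma^2/(8\log(4/\eta))$. Take for $\mathfrak p_\eta$ the law of $s\langle G,\phi\rangle$ clipped to $[0,1]$. For each $z$ we have $\Pr(|s\langle G,\phi(z)\rangle|>\gamma/2)\le\eta/2$. By Markov's inequality, the symmetric set
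\[
E=\{u:\ \rho(|s\langle u,\phi\rangle|>\gamma/2)\le\eta\}
\]
has Gaussian measure at least $1/2$. Let $w$ represent $P_hW$. If $G\in E+w/s$, then $\rho(|g-P_hW|>\gamma)\le\eta$. By symmetry of $E$,
\[
\Pr(G\in E+w/s)=e^{-\|w\|^2/(2s^2)}\,\E\big[\one_E(G)\cosh\langle G,w/s\rangle\big]\ge\tfrac12(\eta/4)^{4B^2/\gamma^2}\ge\eta^{1+12B^2/\gamma^2}.
\]

\subsection{Proof of Lemma~\ref{lem:imitate}}
Let $W_h=\min\{1,\sum_n\TV(\widehat\pi_h^n,\pi_{E,h}^n)\}$. Fix a player $n$ and a policy $\pi'$. Since $\pi_E$ is an equilibrium,
\[
J_n(\pi',\widehat\pi^{-n})-J_n(\widehat\pi)\le\big[J_n(\pi',\widehat\pi^{-n})-J_n(\pi',\pi_E^{-n})\big]+\big[J_n(\pi_E)-J_n(\widehat\pi)\big].
\]
In each bracket, couple the two trajectories until their actions first differ. The probability that they ever differ is at most $\sum_h\nu_h^\pi(W_h)$ in $\mathcal M_n$, with $\pi=\pi'$ and $\pi=\pi_E^n$ respectively. Returns lie in $[-H,H]$, so $\NG(\widehat\pi)\le4H^2\sup_{n,\pi,h}\nu_h^\pi(W_h)$.

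The sampling law $\rho_h$ satisfies $\nu_h^{q^n}\le N\rho_h$, so $\nu_h^{q^n}(W_h^2)\le N^3\xi$. The cover property gives $\nu_h^\pi(W_h\ge t)\le r(\sigma/t)^{2p}$ for $t\in(0,1]$. For deterministic policies $W_h$ is an indicator, and we take $t=1$. In general,
\[
\nu_h^\pi(W_h)\le\sigma+\int_\sigma^1r\sigma^{\min\{1,2p\}}\frac{dt}t\le r\sigma^{\min\{1,2p\}}\log(e/\sigma).\qquad\square
\]

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We work in one induced MDP. Put $\theta^2=192\gamma_\star$, so that
\begin{equation}\label{eq:theta}
\theta^2\le\frac1{532AH^2\Gamma}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:trunc}}
Let $y_l=P_hV^{[l]}(z)$. Then $0\le y_l-(g_l(z)-\gamma)_+\le\min\{2\gamma,y_l\}$ and $V^{[l]}\le\one_{\{V>2^{-l}\}}$. This gives the first two inequalities. With $s^2=P_h(V^2)(z)$, Markov's inequality bounds the $l$-th term of the sum by $\min\{2\gamma2^{-l},2^ls^2\}$. Split the sum at $2^{-l}=s/\sqrt{2\gamma}$. Each of the two geometric series is at most $2\sqrt{2\gamma}\,s$. \hfill$\square$

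\subsection{Consequences of the two models}

The first model is used only to bound the coverability coefficient of Xie et al.\ (2023).

\begin{lemma}\label{lem:cov}
Start the MDP at any step $j$ from any state distribution. Then $\sum_z\sup_\pi\mu_h^\pi(z)\le C$ for all $h\ge j$.
\end{lemma}

\begin{proof}
We first show that for any pairs $z_1,\dots,z_C$,
\begin{equation}\label{eq:points}
\sum_{x'}\max_iP_h(x'\mid z_i)\le\frac C{2A}.
\end{equation}
Partition $\X$ into sets $U_1,\dots,U_C$ according to a maximizing index. For independent uniform signs $s_i$, let $W_s$ be the indicator of $\bigcup_{i:s_i=1}U_i$, and let $Y_s=\sum_is_iP_hW_s(z_i)$. The left side of \eqref{eq:points} equals $2\E Y_s$.

Apply the first model with $\rho$ uniform on the $z_i$ and $\eta=1/(16A)$. For each $s$, the functions $g$ with $\sum_is_ig(z_i)\ge Y_s-C/(8A)$ have mass at least $(16A)^{-D_0}$. Hence, for $t>0$,
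\[
(16A)^{-D_0}\,\E_se^{t(Y_s-C/(8A))}\le\E_g\E_se^{t\sum_is_ig(z_i)}\le e^{t^2C/2}.
\]
Jensen's inequality and the best choice of $t$ give $\E Y_s\le C/(8A)+\sqrt{2CD_0\log(16A)}\le C/(4A)$. This proves \eqref{eq:points}.

We now use induction on $h$. At $h=j$ the sum is at most $A\le C$. If the claim holds at $h$, there is a distribution $\rho$ with $\mu_h^\pi\le C\rho$ for all $\pi$. Draw $z_1,\dots,z_C$ independently from $\rho$. For a given $\pi$, accept $z_i$ with probability $\mu_h^\pi(z_i)/(C\rho(z_i))$. Some point is accepted with probability $1-(1-1/C)^C\ge1/2$, and then the first accepted point has law $\mu_h^\pi$. Thus
\[
\nu_{h+1}^\pi(x')\le2\,\E\max_iP_h(x'\mid z_i),
\]
and the right side does not depend on $\pi$. Sum over $x'$ and over actions, and use \eqref{eq:points}.
\end{proof}

\begin{lemma}\label{lem:class}
With probability at least $19/20$ over $\mathcal G$, for every $h<H$ and $V:\X\to[0,1]$ there is $T_hV\in\Q$ such that, for all policies $\pi$,
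\begin{align}
\mu_h^\pi\big((T_hV-P_hV)^2\big)&\le\theta^2\nu_{h+1}^\pi(V^2)+2/K,\label{eq:A1}\\
\mu_h^\pi\big(|T_hV-P_hV|\big)&\le\theta\,\mu_h^\pi\big(\sqrt{P_h(V^2)}\big)+2/K.\label{eq:A2}
\end{align}
\end{lemma}

\begin{proof}
Fix $h$ and choose $\rho$ with $\mu_h^\pi\le C\rho$ for all $\pi$. Let $\mathcal N(W)$ be the set of functions in Definition~\ref{def:model}. A maximal family of pairwise disjoint sets $\mathcal N(W)$ has at most $\eta^{-D}$ members. The sample $\mathcal G$ meets all of them except with probability $1/(20H)$. Every $\mathcal N(W)$ intersects a member of the family. By the triangle inequality, every $W$ therefore has some $g\in\mathcal G$ with $\rho(|g-P_hW|>3\gamma_\star)\le3\eta$.

Choose such a $g_l$ for each $V^{[l]}$, and let $T_hV=\sum_l2^{-l}(g_l-3\gamma_\star)_+$. The union of the exceptional sets has $\mu_h^\pi$-measure at most $3\ell C\eta=1/K$. Outside it, Lemma~\ref{lem:trunc} gives $|T_hV-P_hV|\le\sqrt{96\gamma_\star P_h(V^2)}+1/K$. On it, the error is at most $1$. Both bounds follow.
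\end{proof}

From now on we condition on this event. The maps $T_h$ are fixed before the first episode and are used only in the analysis. We set $T_H0=P_H0=0$.

\subsection{Proof of Lemma~\ref{lem:stable}}

Along episode $k$, define the Bellman, forecast and model errors
\[
\se_k(f)=\sum_je_j^f(Z_j)^2,\qquad\sg_k(f)=\sum_j(\widehat Q_{k,j}^f-P_jV_{j+1}^f)^2(Z_j),\qquad\sm_k(f)=\sum_j(T_jV_{j+1}^f-P_jV_{j+1}^f)^2(Z_j).
\]
These quantities, like $\sv_k$ and $\su_k$, lie in $[0,H]$. They satisfy $\se_k\le2\su_k+2\sg_k$ and $\su_k\le2\se_k+2\sg_k$. For any of the five, say $\mathsf x$, write
\[
\mathsf x(f)=\sum_k\mathsf x_k(f),\qquad\mathsf x(\omega)=\sum_k\sum_f\omega_k(f)\mathsf x_k(f).
\]
A bar means that each $\mathsf x_k$ is replaced by its expectation given the earlier episodes.

\paragraph{Step 1: Replanning.} We claim that
\begin{equation}\label{eq:decouple}
\bar\sv(\omega)\le\frac\Gamma{128}\,\bar\se(\omega).
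\end{equation}
Fix $k$, a step $j$ and a state $x$, and let $Y=\sum_f\omega_k(f)V_j^f(x)^2$. Assume $Y>0$. Let $\lambda(f)=\omega_k(f)V_j^f(x)^2/Y$. Let $\mu_i^f$ be the law of $Z_i$ when the greedy policy of $f$ starts from $X_j=x$, and let $\mu_i^x=\sum_f\lambda(f)\mu_i^f$. Telescoping gives $V_j^f(x)=\sum_{i\ge j}\mu_i^f(e_i^f)$. By Cauchy--Schwarz,
\[
Y=\sum_{f,i,z}\omega_k(f)V_j^f(x)\mu_i^f(z)e_i^f(z)\le\Big(Y\sum_{i,z}\frac{\sum_f\lambda(f)\mu_i^f(z)^2}{\mu_i^x(z)}\Big)^{1/2}\Big(\sum_{f,i}\omega_k(f)\mu_i^x\big((e_i^f)^2\big)\Big)^{1/2}.
\]
Each fraction is at most $\max_f\mu_i^f(z)$. Lemma~\ref{lem:cov} therefore gives
\[
Y\le HC\sum_{f,i}\omega_k(f)\mu_i^x\big((e_i^f)^2\big).
\]

Independently of $X_j$, with probability at least $\frac1{2H}(1-\frac1{2H})^{2H}\ge\frac1{8H}$, the policy $q_k$ draws a chain at step $j$ and follows it to the end with no uniform action. Hence $\sum_x\nu_j^{q_k}(x)\mu_i^x\le8H\mu_i^{q_k}$, where the sum is over states with $Y>0$. Averaging over $x$ and summing over $j$ and $k$ proves \eqref{eq:decouple}, because $8H^3C=\Gamma/128$.

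\paragraph{Step 2: Concentration.} Let $\circ$ stand for a chain or for $\omega$. Apply Lemma~\ref{lem:conc} with $\log(1/\delta)=H\iota$ and take a union bound. With probability at least $19/20$, for all $\circ$ and $\mathsf x\in\{\sv,\se,\sm\}$,
\begin{equation}\label{eq:C1}
\mathsf x(\circ)\le2\bar{\mathsf x}(\circ)+\beta,\qquad\bar{\mathsf x}(\circ)\le2\mathsf x(\circ)+\beta.
\end{equation}
By \eqref{eq:A1}, $\bar\sm(\circ)\le\theta^2\bar\sv(\circ)+2H$. Therefore
\begin{equation}\label{eq:C2}
\sm(\circ)\le2\theta^2\bar\sv(\circ)+2\beta.
\end{equation}

Next fix a forecaster $(j,V)$ and an interval $I$ of episodes. Let $a_k$ and $b_k$ be the values at $Z_j$ of its prediction and of $T_jV$, each minus $P_jV(Z_j)$. Let $n_k=V(X_{j+1})-P_jV(Z_j)$. Lemma~\ref{lem:share} gives
\[
\sum_I(a_k^2-2a_kn_k)\le\sum_I(b_k^2-2b_kn_k)+2\iota.
\]
The noise $n_k$ is conditionally centered and lies in an interval of length $1$. By Hoeffding's lemma, each of $\sum_I(2a_kn_k-a_k^2/2)$ and $\sum_I(-2b_kn_k-b_k^2/2)$ exceeds $\iota$ with probability at most $e^{-\iota}$. If neither does, then $\sum_Ia_k^2\le3\sum_Ib_k^2+8\iota$. A union bound shows that, with probability at least $99/100$,
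\begin{equation}\label{eq:C3}
\sum_{k\in I}\big(\sg_k(f)-3\sm_k(f)\big)\le\beta\qquad\text{for all chains $f$ and intervals $I$.}
\end{equation}
The events of this step and of Lemma~\ref{lem:class} hold together with probability at least $3/4$. The rest of the proof is deterministic.

\paragraph{Step 3: The forecasters keep up with the weights.} For $t\in(0,1)$, split $\{k:\omega_k(f)>t\}$ into maximal intervals and apply \eqref{eq:C3} to each. The number of intervals, integrated over $t$, is $\omega_1(f)+\sum_{k<K}(\omega_{k+1}(f)-\omega_k(f))_+$. Summing over $f$,
\[
\sg(\omega)-3\sm(\omega)\le\beta+\frac\beta2\sum_k\|\omega_{k+1}-\omega_k\|_1.
\]
Let $s_k=\alpha(\sv_k-\Gamma\su_k)\in[-1,1]$. Normalization at most doubles the $\ell_1$ change, so
\[
\tfrac12\|\omega_{k+1}-\omega_k\|_1\le\sum_f\omega_k(f)|e^{s_k(f)}-1|\le2\alpha\sum_f\omega_k(f)\big(\sv_k(f)+\Gamma\su_k(f)\big).
\]
Using $2\alpha\beta=1/\Gamma$, and then \eqref{eq:C1} and \eqref{eq:C2}, we get
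\[
\sg(\omega)\le3\sm(\omega)+\beta+\su(\omega)+\sv(\omega)/\Gamma\le\su(\omega)+(6\theta^2+2/\Gamma)\bar\sv(\omega)+8\beta.
\]
Also $\bar\se(\omega)\le4\su(\omega)+4\sg(\omega)+\beta$. Substituting into \eqref{eq:decouple},
\[
\bar\sv(\omega)\le\frac\Gamma{128}\big(8\su(\omega)+(24\theta^2+8/\Gamma)\bar\sv(\omega)+33\beta\big).
\]
By \eqref{eq:theta}, the coefficient of $\bar\sv(\omega)$ on the right is below $1/2$. With \eqref{eq:C1} this yields
\begin{equation}\label{eq:learner}
\sv(\omega)\le\tfrac14\Gamma\su(\omega)+2\Gamma\beta.
\end{equation}

\paragraph{Step 4: Comparison with one chain.} For $x,y\in[0,1]$ we have $e^{y-x}-1\le2y-x/2$. Since $\omega_{K+1}(f)\le1$,
\[
\alpha\big(\sv(f)-\Gamma\su(f)\big)\le H\log|\Q|+\sum_k\log\sum_{f'}\omega_k(f')e^{s_k(f')}\le H\iota+\alpha\big(2\sv(\omega)-\tfrac12\Gamma\su(\omega)\big).
\]
By \eqref{eq:learner}, $\sv(f)\le\Gamma\su(f)+6\Gamma\beta H\iota$. By \eqref{eq:C1}--\eqref{eq:C3},
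\[
\su(f)\le2\se(f)+6\sm(f)+2\beta\le4\bar\se(f)+12\theta^2\bar\sv(f)+16\beta.
\]
Consequently
\[
\bar\sv(f)\le2\sv(f)+\beta\le8\Gamma\bar\se(f)+24\Gamma\theta^2\bar\sv(f)+45\Gamma\beta H\iota.
\]
Since $24\Gamma\theta^2\le1/2$, we obtain $\bar\sv(f)\le16\Gamma(\bar\se(f)+6\beta H\iota)$. Dividing by $K$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cover}}
We may assume $\Delta\le1$. Let $r$ be the least constant such that $\nu_h^\pi(W)\le r\sqrt{\|W\|^2+\Delta}$ for all $\pi$, $h$ and $W:\X\to[0,1]$. It is finite because $\Delta>0$. Fix $\pi,h,W$ and put $\sigma^2=\|W\|^2+\Delta$. For $h=1$ we have $\nu_1(W)\le\sigma$, so let $h\ge2$.

Set $U_h=W$. For $j=h-1,\dots,1$, set $Q_j=T_jU_{j+1}$ and $U_j=\max_aQ_j(\cdot,a)$. Complete this to a chain by $Q_j=0$ for $j\ge h$. Its errors are $e_j=T_jU_{j+1}-P_jU_{j+1}$ for $j<h-1$, then $e_{h-1}=T_{h-1}W$, and zero afterwards. Let $R=\sum_{j\le h}\|U_j\|^2$. By \eqref{eq:A1} and $\|P_{h-1}W\|\le\|W\|$,
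\[
\sum_j\|e_j\|^2\le2\theta^2R+2\|W\|^2+4H/K.
\]
As $4H/K\le\Delta$, Lemma~\ref{lem:stable} gives $R\le\sigma^2+32\Gamma(\theta^2R+\sigma^2)$. By \eqref{eq:theta}, $R\le66\Gamma\sigma^2$.

Let $W_j=\max_a\sqrt{P_j(U_{j+1}^2)(\cdot,a)}$, which takes values in $[0,1]$. By \eqref{eq:A2},
\[
\nu_{j+1}^\pi(U_{j+1})=\mu_j^\pi(P_jU_{j+1})\le\nu_j^\pi(U_j)+\theta\,\nu_j^\pi(W_j)+2/K.
\]
By \eqref{eq:smooth}, $\|W_j\|^2\le2AH\|U_{j+1}\|^2$. Sum over $j<h$, apply the definition of $r$ to each $W_j$, and use Cauchy--Schwarz:
\[
\nu_h^\pi(W)\le\sqrt R+\theta r\sqrt{2AH^2R+H^2\Delta}+\frac{2H}K\le\big(\sqrt{66\Gamma}+1+\theta rH\sqrt{133A\Gamma}\big)\sigma.
\]
By \eqref{eq:theta}, the last term in the bracket is at most $r/2$. Taking the supremum over $\pi,h,W$ gives $r\le2(\sqrt{66\Gamma}+1)\le19\sqrt\Gamma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
With $J=\lceil\log_2(2N/\delta)\rceil$ runs per player, every player has a successful run with probability at least $1-\delta/2$. Mixing the runs multiplies the cover constant by at most $J$. So each $q^n$ is an $(r,\frac12,\Delta)$-cover with $r=\tO(\sqrt{H^3C})$. By Lemma~\ref{lem:imitate}, it suffices that $N^3\xi$ and $\Delta$ be smaller than $\eps^2/(H^7C)$ by a polylogarithmic factor. Since $\iota=O(D\log^2(CHK))$, this holds for $K=\tO(H^{10}CD^2/\eps^2)$ and $m=\tO(N^3H^7C\log|\Pi|/\eps^2)$. The total number of episodes is $NJK+m$. \hfill$\square$

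\section{Proofs for Section~\ref{sec:eff}}\label{app:eff}

\subsection{Proof of Lemma~\ref{lem:archive}}
Throughout, $\phi$ denotes the rounded features and $\Delta=2^{-\ell}$. Every $P_hW$ is uniformly within $3\zeta$ of $\phi^\top w$ for some $w$ in the set $\mathcal W$ of rounded vectors of norm at most $B$. We have $|\mathcal W|\le(1+2B\sqrt d/\zeta)^d$. The logarithm of any fixed polynomial in $d,H,\ell,B,\iota,1/\zeta$ is at most a small multiple of $\iota$ once $c_0$ is large. We use this fact in all counting bounds below. Condition \eqref{eq:threshold} implies $\gamma\le1/8$.

\paragraph{Step 1: Termination.} Adding a $t$-novel pair multiplies $\det\Lambda$ by more than $1+t$. A list of length $k$ therefore satisfies $(1+t)^k\le(1+kB^2/\zeta^2)^d$. It follows that regression lists have length at most $\bar d/\tau$ and scale lists have length at most $\bar d$. There are at most $1+H\bar d/\tau+\ell H\bar d^2$ passes, each with at most $2\ell2^\ell$ episodes, and
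\[
|\Psi|\le T:=2\ell^2H\bar d^2.
\]
A pass solves at most $H\ell^2$ ridge regressions. A policy in $\Psi$ is sampled by following at most $T$ pointers to earlier policies. The running time is therefore polynomial.

\paragraph{Step 2: The planner is coarsely accurate.} A value function of the planner is determined by $\bar d+1$ Gram matrices and $\ell$ weight vectors. Because of the rounding, each entry ranges over a fixed grid of polynomial size. So all possible value functions lie in a fixed class of log-cardinality $O((\bar dd^2+\ell d)\iota)$.

A transition is selected for a regression list before its next state is revealed. We can thus apply Lemma~\ref{lem:self} to every step and every slice $Y$ of a function in this class. With probability at least $19/20$, at all times,
\[
\Big\|\sum_s\phi(z_s)\big(Y(x_s')-P_hY(z_s)\big)\Big\|_{\Lambda^{-1}}^2\le d^3\ell\iota^3=\zeta^2/\tau.
\]
For any reals $b_s$ we have $\|\sum_s\phi(z_s)b_s\|_{\Lambda^{-1}}\le\|b\|_2$. If $z$ is not unknown, then $\|\phi(z)\|_{\Lambda^{-1}}\le\sqrt\tau$, and the rounded ridge estimate satisfies
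\[
|\phi(z)^\top\widehat w-P_hY(z)|\le\zeta+3\zeta+\sqrt\tau\Big(\zeta+3\zeta\sqrt{\bar d/\tau}+\zeta/\sqrt\tau\Big)\le\gamma.
\]
The five terms come from rounding, approximation at $z$, regularization, approximation on the list, and noise.

Lemma~\ref{lem:trunc} now has two consequences for the planner at scale $i$. First, $Q_h\le P_hV_{h+1}$ at pairs that are neither unknown nor $i$-rare. By backward induction, $V_j(x)$ is at most the probability that the unsmoothed greedy policy, started from $X_j=x$, plays an unknown or $i$-rare pair. Second, at every pair,
\begin{equation}\label{eq:planlow}
P_hV_{h+1}\le Q_h+\sum_{l\le\ell}2^{-l}\min\{2\gamma,P_h\one_{\{V_{h+1}>2^{-l}\}}\}+\Delta.
\end{equation}

\paragraph{Step 3: Final values are small along $q$.} A test of $M$ episodes misses an event of probability above $\iota/M$ with probability at most $e^{-\iota}$. With probability at least $19/20$, no test makes such a miss. In the last pass, $q_i$ then plays an unknown or $i$-rare pair with probability at most $2\iota2^{-i}$.

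With probability at least $1/(2H)$, the policy $q_i$ switches at a given step $j$ and takes no uniform action from then on. By Step 2, the final planner at scale $i$ satisfies
\begin{equation}\label{eq:smallV}
\nu_j^q(V_j)\le4H\iota2^{-i}\qquad\text{for all }j.
\end{equation}

\paragraph{Step 4: Entrances to poorly visited sets are rare.} Let $\mathcal T=\{2^{-l}:l\ge1,\ 2^{-l}\ge\gamma\}$. For $w\in\mathcal W$ and $t\in\mathcal T$, put
\[
E_{w,t}=\big\{z:\ \phi(z)^\top w>t/(3\sqrt{\bar d})\big\}.
\]
For each $(h,i,w,t)$, apply Lemma~\ref{lem:conc} to the indicators of $Z_h\in E_{w,t}$ in the episodes run at scale $i$ in line 3. Interrupted episodes are regarded as completed. Up to the last insertion in a scale list, every policy run in line 3 belongs to the final $\Psi$, and it is run at most $2^i$ times at scale $i$. With probability at least $19/20$, for all $(h,i,w,t)$, the lists of step $h$ and scale $i$ therefore contain in total at most
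\[
2\cdot2^iT\mu_h^q(E_{w,t})+\bar d/2
\]
points of $E_{w,t}$.

Let $F=P_h\one_S$ be represented by $w\in\mathcal W$. We claim that
\begin{equation}\label{eq:rare}
T\mu_h^q(E_{w,t})\le2^{-i}\quad\Longrightarrow\quad\text{every $z$ with $F(z)>t$ is $i$-rare at step $h$.}
\end{equation}
Indeed, the count above is then below $\bar d$, so one of the $\bar d$ lists avoids $E_{w,t}$. Put $s=t/(3\sqrt{\bar d})\ge6\zeta$. On that list, $-3\zeta\le\phi^\top w\le s$. If $z$ is not $1$-novel for it, then
\[
F(z)\le3\zeta+\|w\|_\Lambda\le3\zeta+\sqrt{\zeta^2+\bar ds^2}\le t.
\]
This proves \eqref{eq:rare}. Moreover $E_{w,t}\subset\{F>t/(6\sqrt{\bar d})\}$. Summing a geometric series gives
\begin{equation}\label{eq:sumE}
\sum_{t\in\mathcal T}t\,\mu_h^q(E_{w,t})\le12\sqrt{\bar d}\,\mu_h^q(F)=12\sqrt{\bar d}\,\nu_{h+1}^q(S).
\end{equation}

\paragraph{Step 5: Absorption.} The three events above hold together with probability at least $3/4$. Let $r<\infty$ be the least constant with $\nu_h^\pi(S)\le r(\nu_h^q(S)+\Delta)^p$ for all $\pi,h,S$. Put $\chi=(2\gamma)^{1-p}(2AH)^p$.

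We first bound the contribution of jumps. For a set $S$, let $U=\max_aP_h\one_S(\cdot,a)$. By Jensen's inequality and \eqref{eq:smooth},
\begin{equation}\label{eq:jump}
\mu_h^\pi\big(\min\{2\gamma,P_h\one_S\}\big)\le\int_0^{2\gamma}\nu_h^\pi(U>t)\,dt\le2\gamma r\Big(\frac{\nu_h^q(U)}{2\gamma}+\Delta\Big)^p\le r\chi\big(\nu_{h+1}^q(S)+\Delta\big)^p.
\end{equation}

Next we bound the probability of an $i$-rare pair. The planner at scale $i$ has $V_h(x)=1$ whenever some $(x,a)$ is $i$-rare. Take expectations of \eqref{eq:planlow} under $\pi$, telescope, and apply \eqref{eq:jump} to each level set. Jensen's inequality and $\sum_l2^{-l}\one_{\{V>2^{-l}\}}\le2V$ give
\[
\mu_h^\pi(i\text{-rare})\le\nu_h^\pi(V_h)\le\nu_1(V_1)+H\Delta+r\chi\sum_{j<h}\big(2\nu_{j+1}^q(V_{j+1})+\Delta\big)^p.
\]
By \eqref{eq:smallV}, and because the left side is at most $1$,
\begin{equation}\label{eq:reach}
\mu_h^\pi(i\text{-rare})\le(1+Hr\chi)(9H\iota2^{-i})^p.
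\end{equation}

Finally fix $S$, let $F=P_h\one_S$ be represented by $w$, and put $y_t=T\mu_h^q(E_{w,t})$. If $y_t\le1/2$, take the largest $i\le\ell$ with $2^{-i}\ge y_t$. Then $2^{-i}\le2y_t+\Delta$, so \eqref{eq:rare} and \eqref{eq:reach} give
\[
\mu_h^\pi(F>t)\le(1+Hr\chi)\big(9H\iota(2y_t+\Delta)\big)^p.
\]
This is trivially true when $y_t>1/2$. Now use $F\le\min\{2\gamma,F\}+\sum_{t\in\mathcal T}t\one_{\{F>t\}}$, where $\sum_{t\in\mathcal T}t\le1$. Let $L_0=216H\iota T\sqrt{\bar d}=L/(8H^2)$. By \eqref{eq:jump}, Jensen's inequality and \eqref{eq:sumE},
\[
\nu_{h+1}^\pi(S)=\mu_h^\pi(F)\le\big(r\chi+(1+Hr\chi)L_0^p\big)\big(\nu_{h+1}^q(S)+\Delta\big)^p.
\]
At step $1$ the cover inequality holds with constant $1$. Hence $r\le L_0^p+2H\chi L_0^p\,r$. Since $8H\gamma\le L\zeta$, condition \eqref{eq:threshold} gives
\[
(4H\chi L_0^p)^{1/p}=(8H\gamma)^\kappa\,AL\le(L\zeta)^\kappa AL\le1.
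\]
Therefore $r\le2L_0^p\le2L^p$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eff}}
Let $\ell_{\max}=\lceil(1+1/\kappa)H\log_2A\rceil$, and let $L$ be the quantity of Lemma~\ref{lem:archive} at $\ell=\ell_{\max}$. It does not depend on $\eps$. Condition \eqref{eq:threshold} then holds for every $\ell\le\ell_{\max}$.

Given a target $\Delta'\le1/2$, run the algorithm with $\ell=\min\{\lceil\log_2(1/\Delta')\rceil,\ell_{\max}\}$. We claim that on success its output $q'$ is a $(6L^p,p,\Delta')$-cover. This is immediate if $2^{-\ell}\le\Delta'$. Otherwise $\ell=\ell_{\max}$, so $2^{-\ell}\le A^{-H/(1-p)}$. Let $s=\nu_h^{q'}(S)$. If $s\ge2^{-\ell}$, then $\nu_h^\pi(S)\le2L^p(3s)^p$. If $s<2^{-\ell}$, the uniform component gives $\nu_h^\pi(S)\le2A^Hs\le2s^p$. This proves the claim.

Mix independent runs as in the proof of Theorem~\ref{thm:main}, so that $r=\tO(L^p)$. By Lemma~\ref{lem:imitate}, it suffices to take $1/\Delta'$ and $1/(N^3\xi)$ of order $\tO((H^2r/\eps)^{\max\{2,1+\kappa\}})$. For deterministic policies, the exponent $1+\kappa$ suffices. The episode counts follow from Lemma~\ref{lem:archive} and \eqref{eq:mle}. \hfill$\square$

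\subsection{Proof of Theorem~\ref{thm:lower}}
The states are a sink $\bot$ and the nodes of an $A$-ary tree of depth $k$. Play starts at the root. At an inner node, player 1 chooses a child. The game moves there with probability $\zeta$ and otherwise moves to $\bot$, which is absorbing. Every $P_hW$ is within $\zeta$ of the constant $W(\bot)$, so the game is $\zeta$-linear with $\phi\equiv1$ and $B=1$.

The games in the family are indexed by a leaf $u_\star$. At a leaf $u$, player 2 chooses a bit and pays $1$ to player 1 unless that bit is $\one_{\{u=u_\star\}}$. All other rewards are zero. The expert of player 2 always chooses the correct bit at leaves and plays $0$ elsewhere. The expert of player 1 always plays its first action. This is a Nash equilibrium of value $0$, and a class of size $A^k+O(1)$ contains all the experts.

Suppose that the output policy of player 2 errs at leaf $u$ with probability $b_u$. The two players' gains from deviating sum to $\zeta^k\max_ub_u$. So a Nash gap of at most $\zeta^k/5$ forces $\max_ub_u<1/2$. The output then identifies $u_\star$ as the only leaf at which it prefers the bit $1$.

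Draw $u_\star$ uniformly. Couple the learner's run with one in which the expert of player 2 always plays $0$. The two runs agree until $u_\star$ is visited. In $K$ episodes, the second run visits at most $K\zeta^k$ leaves in expectation, and its output identifies at most one more. That run is independent of $u_\star$. The success probability is therefore at most $(K\zeta^k+1)/A^k$. Success with probability $3/4$ requires
\[
K\ge\tfrac14(A/\zeta)^k=\tfrac14(5\eps)^{-1-\log A/\log(1/\zeta)}.\qquad\square
\]

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:conc}
Let $Y_k\in[0,M]$ be adapted, with conditional means $\bar Y_k$ given the past. With probability at least $1-2\delta$, for all $t$,
\[
\sum_{k\le t}Y_k\le2\sum_{k\le t}\bar Y_k+2M\log\tfrac1\delta,\qquad\sum_{k\le t}\bar Y_k\le2\sum_{k\le t}Y_k+2M\log\tfrac1\delta.
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So the exponentials of $\sum_k(Y_k-2\bar Y_k)/M$ and $\sum_k(\bar Y_k/2-Y_k)/M$ are supermartingales. Apply Ville's inequality.
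\end{proof}

\begin{lemma}[Fixed Share; Herbster and Warmuth, 1998]\label{lem:share}
Consider $K\ge2$ examples $(z_k,y_k)$ with $y_k\in[0,1]$ and a finite class $\Q$ of $[0,1]$-valued functions. Start from uniform weights $u_1$, predict with $\widehat Q_k=\sum_Qu_k(Q)Q$, and set
\[
u_{k+1}(Q)=\Big(1-\frac1K\Big)\frac{u_k(Q)e^{-(Q(z_k)-y_k)^2/2}}{\sum_{Q'}u_k(Q')e^{-(Q'(z_k)-y_k)^2/2}}+\frac1{K|\Q|}.
\]
On every interval, the total squared loss exceeds that of any $Q\in\Q$ by at most $2\log(4K|\Q|)$.
\end{lemma}
\begin{proof}
The map $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$, so the denominator is at most $e^{-(\widehat Q_k(z_k)-y_k)^2/2}$. If the excess loss over $Q$ on $[a,b]$ is $R$, then $1\ge u_{b+1}(Q)\ge(1-1/K)^Ku_a(Q)e^{R/2}\ge e^{R/2}/(4K|\Q|)$.
\end{proof}

\begin{lemma}[Abbasi-Yadkori et al., 2011, Theorem 1]\label{lem:self}
Let $\phi_s\in\mathbb R^d$ be predictable with $\|\phi_s\|\le1$, and let $n_s\in[-1,1]$ be martingale differences. Put $\Lambda_k=\lambda I+\sum_{s\le k}\phi_s\phi_s^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $k$,
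\[
\Big\|\sum_{s\le k}\phi_sn_s\Big\|_{\Lambda_k^{-1}}^2\le d\log(1+k/\lambda)+2\log(1/\delta).
\]
\end{lemma}

\end{document}
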